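\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Papx}{\Phi_{\rm approx}(G)}
\def\MR{MR$(M_T,M_L)$}

\begin{document}

\title{Deterministic Diameter Approximation of Weighted Graphs\\ in Logarithmic Rounds and Linear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give two deterministic algorithms that approximate the diameter of a connected undirected graph with $n$ nodes, $m$ edges and polynomially bounded positive integer weights. Both run in the MapReduce model with total memory $O(m)$ and local memory $O(n^\epsilon)$, for any constant $\epsilon\in(0,1)$. The first takes $O(\log n)$ rounds on every such graph and has approximation ratio $O(\log^{2-\gamma}n)$, where $\gamma>0$ is a very small absolute constant. It improves on the randomized $O(\log^3 n)$-approximation of Ceccarello, Pietracaprina, Pucci and Upfal, whose round bound can be polynomial in $n$, and its round complexity is optimal under the 1-vs-2-cycles conjecture. The second has ratio $2+\eta$ and takes $\eta^{-2}\log^{O(1)}n$ rounds, for $1/n\le\eta\le1$. This guarantee was previously known with total memory $m\log^{O(1)}n$. The results are asymptotic, and the constants in the first algorithm are far too large for practical use.
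\end{abstract}

\section{Introduction}\label{sec-intro}
When a graph is spread over many machines, each of which sees a small part of it, even a rough estimate of its diameter is hard to obtain. Propagating distances along edges uses little memory, but takes as many communication rounds as there are edges on a shortest path. Repeated squaring of the distance matrix takes logarithmically many rounds, but needs far more memory than the input. This paper asks how well the weighted diameter can be approximated when both resources are scarce. For a graph with $n$ nodes and $m$ edges, we allow $O(m)$ words in total and $O(n^\epsilon)$ words per machine, and we seek a round bound that holds for every topology.

\vspace*{0.1cm}\noindent
\emph{Previous work.}
Under these memory constraints, Ceccarello, Pietracaprina, Pucci and Upfal \cite{CPPU} obtain, with high probability, an $O(\log^3n)$-approximation in $O(\ell_{R\log n}\log n)$ rounds. Here $R$ is the least radius of a partition into $\lceil n^{\epsilon'}\rceil$ clusters, for a constant $\epsilon'<\epsilon$, and $\ell_\Delta$ is the least number such that any two nodes within distance $\Delta$ are joined by a shortest path with at most $\ell_\Delta$ edges. On a path with unit weights this round bound exceeds $n^{1-\epsilon'}$.

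Later progress comes from the single-source shortest path (SSSP) problem, since an $\alpha$-approximation for SSSP gives a $2\alpha$-approximation of the diameter. Hopsets \cite{Cohen,EN} lead to polylogarithmic round bounds when the total memory is $n^{1+\Omega(1)}$ \cite{DN}, which is superlinear for sparse graphs. The parallel algorithms of Andoni, Stein and Zhong \cite{ASZ} and Li \cite{Li}, and the deterministic one of Rozho\v{n} et al.\ \cite{RGHZL}, remove this polynomial overhead. To our knowledge, the best resulting bound for the diameter is ratio $2+\eta$, for constant $\eta>0$, in $\log^{O(1)}n$ rounds with total memory $m\log^{O(1)}n$.

The closest work to our first algorithm is the \emph{subemulator} hierarchy of \cite{ASZ}. It repeatedly replaces the graph by a quotient on fewer nodes, and uses the memory thus freed to shrink the next graph faster. Each level distorts distances by a factor $8$ and raises the shrinking factor to the power $1.25$. The stated analysis therefore gives polylogarithmic depth and a polylogarithmic ratio with exponent above $9$.

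Sublogarithmic round bounds are known for distance approximation when at least one machine has memory near-linear in $n$ \cite{BDGMN,DM,CDMV,CQ}. For example, with one such machine and total memory $\tilde O(m+n^{1+\epsilon})$, Chang and Quek \cite{CQ} obtain ratio $O(1/\epsilon^2)$. Our model has no such machine. For unweighted graphs of diameter $D$, Andoni et al.\ \cite{ASSWZ} give a randomized linear-space algorithm that takes $O(\log D\log\log n)$ rounds, but its estimate can be as large as $D^{O(\log\log n)}$.

\vspace*{0.1cm}\noindent
\emph{Our contribution.}
Consider connected undirected graphs with polynomially bounded positive integer weights, and let $k=\log n/\log(2+m/n)$, so that $k\le\log n$. With total memory $O(m)$ and local memory $O(n^\epsilon)$, we obtain the following deterministic bounds.
\begin{enumerate}
\item Ratio $O(k^{2-\gamma})$ in $O(\log n)$ rounds, for an absolute constant $\gamma>0$ (Theorem~\ref{thm-main}). Compared with \cite{CPPU}, the factor $\ell_{R\log n}$ disappears, the ratio improves by more than a factor $\log n$, and no randomness is used. The round bound is optimal under the 1-vs-2-cycles conjecture.
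\item The same ratio in $O(\log\log n\cdot\log(\Lambda\log n))$ rounds, if we are given a number $\Lambda$ such that every two nodes are joined by a shortest path with at most $\Lambda$ edges. For unweighted graphs this holds with $\Lambda$ equal to the diameter, which need not be known (Corollary~\ref{cor-small}).
\item Ratio $2+\eta$ in $\eta^{-2}\log^{O(1)}n$ rounds, for $1/n\le\eta\le1$ (Theorem~\ref{thm-two}). This removes the polylogarithmic memory overhead of \cite{ASZ,Li,RGHZL}, using the last of these as a subroutine on a smaller graph.
\end{enumerate}
All three come from approximations of the distances from a source. The first ratio is constant when $m\ge n^{1+\Omega(1)}$. On sparse graphs we do not obtain a constant ratio and $O(\log n)$ rounds at the same time.

The main difficulty is the ratio in the first result. A hierarchy that loses a constant factor at every small step accumulates a large power of $\log n$. We take much longer steps: with $b^{O(1)}$ words per node and $O(1)$ words per edge, we divide the number of nodes by about $b^K$, for any constant $K$, at distortion $O(K^2)$. An averaging argument over several values of $K$ then brings the exponent slightly below $2$. The gain $\gamma$ is tiny and the hidden constants are enormous. Unlike \cite{CPPU}, we make no claim of practicality and report no experiments.

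\vspace*{0.1cm}\noindent
\emph{Paper organization.}
Section~\ref{sec-prelim} fixes the notation and the model. Section~\ref{sec-cluster} develops the decomposition, and Section~\ref{sec-diameter} derives the logarithmic-round algorithm from it. Section~\ref{sec-two} presents the $(2+\eta)$-approximation.

\section{Preliminaries}\label{sec-prelim}
The input is a simple connected undirected graph $G=(V,E,w)$ with $n$ nodes, $m$ edges and positive integer weights at most $w_{\max}=n^{O(1)}$. We write $\dist$ for its distance function and $\Phi(G)$ for its diameter, and we fix a source $s\in V$. Logarithms are binary. We assume that $n$ exceeds a suitable constant, since otherwise one machine solves the problem.

For a graph or edge set $F$, let $\dist_F^h(x,y)$ be the least weight of a walk from $x$ to $y$ with at most $h$ edges of $F$, or $\infty$ if there is none. For a node set $A$, let $\dist_F^h(x,A)=\min_{y\in A}\dist^h_F(x,y)$. Our auxiliary graphs have their nodes in $V$. They may be disconnected and have parallel edges, and loops are discarded. The weight of a new edge is always the weight of a walk between its endpoints in the graph from which it is derived, so distances of $G$ are never underestimated.

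The next definition extends the weighted quotient graph of \cite{Meyer,CPPU}.

\begin{definition}
A \emph{reduction} of a graph $H$ containing $s$ consists of a set $S\ni s$ of \emph{centers}, a \emph{state} $(c_u,d_u)$ for each node $u$, and a \emph{quotient graph} $H'$ on $S$. Either $c_u\in S$ and $d_u$ is the weight of a walk from $u$ to $c_u$, or $c_u$ is undefined and $d_u=\infty$. A center $u$ has state $(u,0)$. The \emph{image} of an edge $(u,v)$ with $d_u,d_v<\infty$ is the edge $(c_u,c_v)$ of weight $d_u+w(u,v)+d_v$. The graph $H'$ contains the images of the edges of $H$, and its other edges are called \emph{extra}.
\end{definition}

We store partial distance information in matrices, multiplied by the rule $(Z\star Y)(v,c)=\min_u\{Z(v,u)+Y(u,c)\}$. Powers refer to this product. Given a row length $B$, let $[Y]$ be obtained by retaining the $B$ smallest finite entries in each row of $Y$, with ties broken by column index, and setting the others to $\infty$. A row is \emph{full} if it retains $B$ entries. The following properties are standard (cf.\ \cite{LP,CDKL}).

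\begin{lemma}\label{lem-trunc}
We have $[Z\star Y]=[Z\star[Y]]$. If $D$ is a square matrix with zero diagonal and positive entries elsewhere, then $[D^2]=[[D]\star[D]]$, and $[D^q]=[D^B]$ for all $q\ge B$.
\end{lemma}
\begin{proof}
In each identity, the matrix truncated on the right is entrywise at least the one on the left. It thus suffices to show that they agree on every entry $(v,c)$ retained on the left.

Let such an entry of $Z\star Y$ be attained through $u$. Every column preceding $c$ in the sorted row $u$ of $Y$ also precedes $c$ in the sorted row $v$ of $Z\star Y$. Hence $(u,c)$ is retained in $[Y]$. If $Z=Y=D$, then $(D(v,u),u)\le(D^2(v,c),c)$ lexicographically, and $D^2\le D$. So every column preceding $u$ in row $v$ of $D$ precedes $c$ in row $v$ of $D^2$, and $(v,u)$ is retained in $[D]$. Finally, a retained entry $(v,c)$ of $D^q$ is attained by a simple path whose other nodes all precede $c$ in row $v$. This path has fewer than $B$ edges.
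\end{proof}

We use the \MR\ model of \cite{PPRSU}. In a round, records are grouped by key and each group is processed by a reducer, in time polynomial in $n$. A reducer has $M_L$ words of $O(\log n)$ bits, and the whole computation has $M_T$ words. Throughout, $M_L=\Theta(n^\epsilon)$ for a constant $\epsilon\in(0,1)$, on which hidden constants may depend. This setting is also known as strongly sublinear MPC.

\begin{fact}[\cite{GSZ,PPRSU}]\label{fact-sort}
Sorting and segmented prefix computations on $n^{O(1)}$ items take $O(1)$ rounds and linear space. A PRAM step can be simulated in $O(1)$ rounds and in space linear in the (polynomial) number of processors and cells in use.
\end{fact}

Our random choices will sample nodes pairwise independently, with a probability of the form $2^{-a}\ge1/n$. Such a choice needs a seed of $O(\log n)$ bits, which we fix by the method of conditional expectations (see, e.g., \cite{CDP}).

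\begin{fact}\label{fact-seed}
Suppose that an objective is a sum of $O(\log n)$-bit terms with a common denominator, each computable in polynomial time from an $O(\log n)$-bit seed and one of $n^{O(1)}$ records of $O(n^{\epsilon/2})$ words. A seed whose value is no worse than the mean can be found deterministically in $O(1)$ rounds, in space linear in $M_L$ plus the size of the records.
\end{fact}
Indeed, pack the records into blocks of $\Theta(M_L)$ words and fix $\lfloor(\epsilon/2)\log n\rfloor$ bits at a time. Each block enumerates the seeds to compute its conditional sum for every value of these bits. The sums are then added by Fact~\ref{fact-sort}, and the best value is kept.

\section{Parallel graph decomposition}\label{sec-cluster}
In this section we construct a reduction of a graph $H=(X,F)$ with $N$ nodes. The parameters are integers $1\le K\le\bar K$ and powers of two $\Lambda$ and $b$, where
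\begin{equation}\label{eq-param}
b\ge4\bar K\qquad\text{and}\qquad B:=b^4\le n^{\epsilon/2}.
\end{equation}
All truncations use row length $B$. We want about $N/b^K$ centers, and we want to preserve approximately the weight of walks with at most $\Lambda$ edges. Centers are selected by the following lemma.

\begin{lemma}\label{lem-hit}
Let $|A|\le N/b^i$, with $0\le i<\bar K$. Given at most $N$ subsets of $A$ of size $B$, a set $A'\subseteq A$ that meets all of them and has $|A'|\le N/b^{i+1}$ can be found deterministically in $O(\bar K)$ rounds and $O(NB+M_L)$ space.
\end{lemma}
\begin{proof}
Sample the elements of $A$ pairwise independently with probability $b^{-2}$. By Chebyshev's inequality, a given subset is missed with probability at most $b^{-2}$. Fact~\ref{fact-seed} yields a sample for which the fraction of elements taken and the fraction of subsets missed add up to at most $2b^{-2}$. Do this up to $\bar K$ times, each time on the subsets still missed, and then take one element from each remaining subset. The number of elements taken is at most
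\[
2\bar Kb^{-2}|A|+(2b^{-2})^{\bar K}N\le\frac{|A|}{2b}+\frac{N}{2b^{\bar K}}\le\frac{N}{b^{i+1}}.\qedhere
\]
\end{proof}

Algorithm~\ref{alg-reduce} uses two procedures, each of which returns an edge set and a small node set. Procedure Hubs is a hop-limited form of the hierarchies of Thorup and Zwick \cite{TZ} and Baswana and Sen \cite{BS}. It replaces walks of $h$ edges by walks of two edges, at distortion $O(K)$. Procedure Shortcut is a partial hopset, in the spirit of \cite{Cohen,EN}. It replaces long walks by walks with a bounded number of edges, at distortion $2$. In both cases a replacement may be missing, but only if the walk starts close to a returned node.

Shortcut sends $B$ values along every edge, which we cannot afford on $F$. We therefore begin with a call to Hubs with $h=1$, which sends a single value along each edge per iteration and produces a sparse graph.

In the pseudocode, $W_F$ is the weighted adjacency matrix of $F$, with zero diagonal. The \emph{edges of a matrix} are its finite off-diagonal entries. The set $\mathrm{Hit}(L)$ is the result of Lemma~\ref{lem-hit} on the sets of columns retained in the full rows of $L$. We also define
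\[
h_0=1,\qquad g_i=(3K+2)(h_i+1),\qquad h_{i+1}=2g_i+1.
\]

\begin{algorithm}[t]
\caption{{\tt REDUCE}$(H,b,K,\Lambda)$, where $H=(X,F)$}\label{alg-reduce}
\DontPrintSemicolon
$(F_1,S_1)\leftarrow\mathrm{Hubs}(F,1)$\;
$(F_2,S_2)\leftarrow\mathrm{Shortcut}(F_1,2\Lambda)$\;
$(F_3,S_3)\leftarrow\mathrm{Hubs}(F_2,h_K)$\;
$S\leftarrow S_1\cup S_2\cup S_3\cup\{s\}$;\quad $F^+\leftarrow F\cup F_2\cup F_3$\;
For each $u\in X$, set $d_u=\dist^{h_K+3}_{F^+}(u,S)$ and, if it is finite, let $c_u\in S$ attain it\;
Return $S$, the states, and the graph $H'$ formed by the images of $F^+$\;
\vspace{6pt}
{\bf Procedure} Hubs$(F,h)$\;
$A_0\leftarrow X$;\quad $P_0\leftarrow$ the matrix with zero diagonal and $\infty$ elsewhere\;
\For{$i\leftarrow1$ \KwTo $K$}{
$L_i\leftarrow[W_F^h\star P_{i-1}]$;\quad $A_i\leftarrow\mathrm{Hit}(L_i)$\;
Form $P_i$ by keeping in each row of $L_i$ one smallest entry with column in $A_i$, if any\;
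}
Return the edges of $L_1,\dots,L_K$, and $A_K$\;
\vspace{6pt}
{\bf Procedure} Shortcut$(F,\Lambda)$\;
$A_0\leftarrow X$;\quad $E_0\leftarrow F$\;
\For{$i\leftarrow0$ \KwTo $K-1$}{
$L\leftarrow[D^\Lambda]$, where $D(c,c')=\dist^{g_i}_{E_i}(c,c')$ for $c,c'\in A_i$\;
$E_{i+1}\leftarrow E_i\cup\{\text{edges of }L\}$;\quad $A_{i+1}\leftarrow\mathrm{Hit}(L)$\;
}
Return $E_K$ and $A_K$\;
\end{algorithm}

By Lemma~\ref{lem-hit}, both procedures maintain $|A_i|\le N/b^i$. Each of them creates at most $KNB$ edges.

\begin{lemma}\label{lem-hubs}
Let $(F',A_K)=\mathrm{Hubs}(F,h)$, and let $\dist_F^h(x,y)\le r<\infty$. At least one of the following holds.
\begin{enumerate}
\item[(a)] For some $i\le K$, the edges of $L_1,\dots,L_i$ contain a walk from $x$ to $y$ with at most two edges and weight at most $2ir$.
\item[(b)] Both $\dist^1_{F'}(x,A_K)$ and $\dist^1_{F'}(y,A_K)$ are at most $Kr$.
\end{enumerate}
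\end{lemma}
\begin{proof}
Suppose that (a) fails. We show by induction that rows $x$ and $y$ of $P_i$ each have an entry at most $ir$, which for $i=K$ gives (b). This is clear for $i=0$. Let $P_{i-1}(x,c)\le(i-1)r$. Entry $(y,c)$ of $W_F^h\star P_{i-1}$ is then at most $ir$. If it were retained in $L_i$, the walk $x,c,y$ would satisfy (a). Hence row $y$ of $L_i$ is full and all its retained entries are at most $ir$. One of them has its column in $A_i$. The argument for row $x$ is symmetric.
\end{proof}

\begin{lemma}\label{lem-short}
Let $(E_K,A_K)=\mathrm{Shortcut}(F,\Lambda)$. For all nodes $x,y$,
\[
\dist^{h_K}_{E_K}(x,A_K\cup\{y\})\le2\dist_F^\Lambda(x,y).
\]
\end{lemma}
\begin{proof}
Let $t=3K$ and $a_i=(1+2/t)^i$, so that $a_K\le e^{2/3}<2$. We prove by induction that
\[
\dist^{h_i}_{E_i}(x,A_i\cup\{y\})\le a_i\dist_F^\Lambda(x,y)\qquad\text{for all }x,y.
\]
For $i=0$ the left side is zero. Assume the claim for $i$, put $\sigma(u)=\dist^{h_i}_{E_i}(u,A_i)$, and let $\pi$ be a walk from $x$ to $y$ with at most $\Lambda$ edges of $F$.

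Cut $\pi$ greedily into nonempty segments. A segment starting at $u$ is \emph{closed} after the first edge at which its weight is at least $\sigma(u)/a_i$. The last segment may remain open. By induction, a subwalk that starts at $u$ and has weight $r<\sigma(u)/a_i$ can be replaced by a walk with the same endpoints, at most $h_i$ edges of $E_i$, and weight at most $a_ir$. Apply this to the open segment, and to each closed segment without its last edge, unless nothing remains. Every segment then has at most $h_i+1$ edges, and the total weight is at most $a_iw(\pi)$. If there are fewer than $t$ closed segments, the walk has at most $h_{i+1}$ edges and we are done.

Otherwise, let $u_1,u_2,\dots$ be the first nodes of the closed segments. We have $\sum_j\sigma(u_j)\le a_iw(\pi)$, so some residue class of indices modulo $t$ contributes at most $a_iw(\pi)/t$. At each $u_j$ of this class, insert a round trip to $A_i$ with at most $2h_i$ edges and weight $2\sigma(u_j)$. The walk now weighs at most $a_{i+1}w(\pi)$. The turning points of the trips, of which there are at most $\Lambda$, split it into parts with at most $(t+2)(h_i+1)=g_i$ edges each.

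Let $c$ and $c'$ be the first and last turning points. The portion between them weighs at least $D^\Lambda(c,c')$. If $(c,c')$ is retained in $L$, replace this portion by at most one edge. Otherwise row $c$ is full, and it has an entry at most $D^\Lambda(c,c')$ in a column of $A_{i+1}$; we then go from $c$ to that node. In both cases $x$ reaches $A_{i+1}\cup\{y\}$ with at most $2g_i+1$ edges of $E_{i+1}$ and weight at most $a_{i+1}w(\pi)$.
\end{proof}

To analyze {\tt REDUCE}, we record how early each edge is replaced in the first call to Hubs. The iterations of that call do not depend on $K$, which only determines when to stop. Define the \emph{rank} of $e=(x,y)\in F$ as the least $i\le\bar K$ such that the edges of $L_1,\dots,L_i$ contain a walk from $x$ to $y$ with at most two edges and weight at most $2i\,w(e)$. The rank is $\infty$ if there is no such $i$. Call $e$ \emph{low} if its rank is at most $K$, and \emph{high} otherwise. Its \emph{charge} is
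\[
\chi_K(e)=\begin{cases}\operatorname{rank}(e)\,w(e)&\text{if $e$ is low},\\ w(e)&\text{if $e$ is high}.\end{cases}
\]
The charge of a walk is the sum of the charges of its edges.

\begin{theorem}\label{thm-reduce}
Under~\eqref{eq-param}, {\tt REDUCE}$(H,b,K,\Lambda)$ returns a reduction with at most $1+3N/b^K$ centers and at most $3KNB$ extra edges. For every walk $\pi$ from a node $v$ to $s$ with at most $\Lambda$ edges of $H$,
\[
d_v+\dist^\Lambda_{H'}(c_v,s)\le84K\chi_K(\pi)\le84K^2w(\pi).
\]
\end{theorem}
\begin{proof}
The size bounds follow from those of the three calls, and the last inequality follows from the definition of charge. We may assume that $\pi$ has at least one edge. Let $h=h_K$ and $\sigma(u)=\dist^h_{F^+}(u,S)$. Cut $\pi$ greedily into nonempty segments, closing the segment that starts at $u$ after the first edge at which its charge is at least $\sigma(u)/(4K)$.

We claim that every segment is closed, and that only its last edge can be high. Let $\pi'$ be the portion of $\pi$ from $u$ up to and including the next high edge, or up to the end if there is none. Replace each low edge $e$ of $\pi'$ by at most two edges of $F_1$, of total weight at most $2\chi_K(e)$. If $\pi'$ ends with a high edge $e$, then case (b) of Lemma~\ref{lem-hubs} holds for $e$. Instead of traversing it, we go to $S_1$ by at most one edge of weight at most $K\chi_K(e)$. This gives a walk from $u$ to $S$ with at most $2\Lambda$ edges of $F_1$ and weight at most $2K\chi_K(\pi')$. Since $S_2\subseteq S$, Lemma~\ref{lem-short} yields $\sigma(u)\le4K\chi_K(\pi')$, which proves the claim.

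Consider a segment that starts at $u$ and has charge $\chi$, so that $\sigma(u)\le4K\chi$. We replace it by a walk with at most three edges of $F^+$ and weight at most $8K\chi$. A segment with at most three edges is left as it is. Otherwise, let $y$ be its penultimate node and $\chi'$ its charge up to $y$. We have
\[
\sigma(u)>4K\chi'\qquad\text{and}\qquad\dist^{2\Lambda}_{F_1}(u,y)\le2\chi'.
\]
As $\dist^h_{F_2}(u,S_2)\ge\sigma(u)>4\chi'$, Lemma~\ref{lem-short} gives $\dist^h_{F_2}(u,y)\le4\chi'$. Apply Lemma~\ref{lem-hubs} to the last call with $r=4\chi'$. Case (b) would give $\sigma(u)\le4K\chi'$, so $u$ reaches $y$ with at most two edges of $F_3$ and weight at most $8K\chi'$. Appending the last edge of the segment gives the required walk.

Every node $z$ of this walk has $d_z\le8K\chi+\sigma(u)\le12K\chi$, because $d_z$ allows $h+3$ edges. The images of its edges therefore weigh at most $8K\chi+6\cdot12K\chi=80K\chi$. No segment has gained edges, so concatenation gives $\dist^\Lambda_{H'}(c_v,s)\le80K\chi_K(\pi)$. Finally, $d_v\le\sigma(v)\le4K\chi_K(\pi)$.
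\end{proof}

\section{Diameter Approximation}\label{sec-diameter}
We estimate distances by reducing the graph until only $s$ remains. We first refine {\tt REDUCE} so that its distortion is subquadratic. An edge pays close to $K^2$ in Theorem~\ref{thm-reduce} only if its rank is close to $K$, and this cannot happen for many geometrically spaced values of $K$. Algorithm~\ref{alg-reduce2} tries $J$ such values, follows each with a second reduction that equalizes the progress, and merges the results. In this section we fix the constants
\[
J=2^{33},\qquad\bar K=2^{2J},\qquad Q=2^{3J},\qquad\Gamma=2^{16}Q^2/J.
\]
Thus $\Gamma=\frac12(Q/256)^2=(Q/256)^{2-\gamma}$, where $\gamma=1/(3J-8)$.

Two successive reductions compose to a reduction. If $u$ has state $(c,d)$ in the first and $c$ has state $(c',d')$ in the second, then $u$ gets state $(c',d+d')$.

\begin{algorithm}[t]
\caption{{\tt REDUCE2}$(H,b,\Lambda)$}\label{alg-reduce2}
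\DontPrintSemicolon
\For{$j\leftarrow J+1$ \KwTo $2J$}{
Run {\tt REDUCE}$(H,b,K,\Lambda)$ with $K=2^j$, obtaining a quotient $\bar H$\;
Unless $\bar H$ has a single node, run {\tt REDUCE}$(\bar H,b^{K/8},Q/K,\Lambda)$\;
Let the composed reduction have centers $S^j$, states $(c^j_u,d^j_u)$ and quotient $H^j$\;
}
$S\leftarrow\bigcup_jS^j$\;
For each $u$, let $(c_u,d_u)$ be a state $(c_u^j,d_u^j)$ with least $d_u^j$\;
Let $H'$ contain the images of the edges of $H$ under $(c_u,d_u)$, and the extra edges of all $H^j$\;
For all $u,j$ with $d_u^j<\infty$, add to $H'$ a \emph{link} $(c_u,c_u^j)$ of weight $d_u+d_u^j$\;
Return $S$, the states, and $H'$\;
\end{algorithm}

\begin{lemma}\label{lem-reduce2}
Let $b$ be a power of two with $4\bar K\le b\le n^{\epsilon/\bar K}$. Then {\tt REDUCE2}$(H,b,\Lambda)$ returns a reduction with $O(Nb^4)$ extra edges, in which $S=\{s\}$ or $|S|\le N/b^{Q/16}$. For every node $v$ with $\dist^\Lambda_H(v,s)<\infty$,
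\[
d_v+\dist^{4\Lambda}_{H'}(c_v,s)\le\Gamma\dist^\Lambda_H(v,s).
\]
\end{lemma}
\begin{proof}
All calls satisfy~\eqref{eq-param} and use at most $\bar K$ levels. If $\bar H$ has $\bar N\ge2$ nodes, then $\bar N\le1+3N/b^K$ implies
\begin{equation}\label{eq-second}
\bar N\,(b^{K/8})^8\le6N.
\end{equation}
Hence a second call creates $O(N)$ extra edges. A first call creates $O(Nb^4)$, and there are at most $JN$ links. Each $S^j$ has at most $3N/b^{Q/8}$ nodes other than $s$. So $S\ne\{s\}$ implies $|S|\le6JN/b^{Q/8}\le N/b^{Q/16}$.

Let $\pi$ attain $\dist^\Lambda_H(v,s)$. The rank of an edge $e$ of $H$ is the same in all the first calls, so
\[
\sum_{j=J+1}^{2J}\frac{\chi_{2^j}(e)}{2^j}\le w(e)\Bigg(\sum_{j:\,2^j\ge\operatorname{rank}(e)}\frac{\operatorname{rank}(e)}{2^j}+\sum_{j>J}2^{-j}\Bigg)\le3w(e).
\]
Summing over $\pi$, we find a value $K=2^j$ with $\chi_K(\pi)\le3Kw(\pi)/J$. For this $j$, two applications of Theorem~\ref{thm-reduce} give
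\[
d_v^j+\dist^\Lambda_{H^j}(c_v^j,s)\le84(Q/K)^2\cdot84K\chi_K(\pi)\le3\cdot84^2Q^2w(\pi)/J.
\]

It remains to transfer a walk of $H^j$ to $H'$. Its extra edges are already in $H'$. Any other edge is the image of some $(x,y)$, and we replace it by the walk $c_x^j,c_x,c_y,c_y^j$. Since $d_u\le d_u^j$ for all $u$, this at most triples its weight. We also prepend the link from $c_v$ to $c_v^j$, whose weight plus $d_v$ is at most $3d_v^j$. The new walk has at most $3\Lambda+1\le4\Lambda$ edges, and the lemma follows from $9\cdot84^2\le2^{16}$.
\end{proof}

We can now describe the whole algorithm, which takes a power of two $\Lambda$ as a parameter. Fix $M=\Theta(m)$ with $M/n\ge\max\{2+m/n,(8\bar K)^8\}$, and let $H_0=G$. While $H_i$ has $N_i>1$ nodes, put $x_i=M/N_i$, let $b_i$ be the largest power of two not exceeding
\[
\min\{x_i^{1/8},\,n^{\epsilon/\bar K}\},
\]
and let $H_{i+1}$ be the quotient returned by {\tt REDUCE2}$(H_i,b_i,4^i\Lambda)$. Suppose that $I$ iterations are executed. Set $\delta_I(s)=0$ and, going backwards, set $\delta_i(v)=d_v+\delta_{i+1}(c_v)$ using the states of iteration $i$, with $\delta_i(v)=\infty$ if $d_v=\infty$. The output is
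\[
\Papx=2\max_{v\in V}\delta_0(v).
\]
Recall that $k=\log n/\log(2+m/n)$, and that any two nodes are joined by a shortest path with at most $\ell_{\Phi(G)}<n$ edges.

\begin{theorem}\label{thm-ratio}
The algorithm executes $I=O(\log\log n)$ iterations, and for every $v\in V$,
\[
\dist(v,s)\le\delta_0(v)\le O(k^{2-\gamma})\cdot\dist_G^\Lambda(v,s).
\]
In particular $\Papx\ge\Phi(G)$, and if $\Lambda\ge\ell_{\Phi(G)}$ then $\Papx=O(k^{2-\gamma}\Phi(G))$.
\end{theorem}
\begin{proof}
The minimum defining $b_i$ is at least $8\bar K$. Hence $b_i$ is at least $4\bar K$, and also at least the square root of that minimum. By Lemma~\ref{lem-reduce2}, every iteration but the last satisfies
\begin{equation}\label{eq-growth}
x_{i+1}\ge x_i\,b_i^{Q/16}.
\end{equation}
Call iteration $i$ \emph{early} if $x_i^{1/8}\le n^{\epsilon/\bar K}$. The early iterations come first, and they have $x_i\le n$ and $b_i\ge x_i^{1/16}$. For them, \eqref{eq-growth} gives $\log x_{i+1}\ge(Q/256)\log x_i$. Since $x_0\ge2+m/n$, there are at most $1+\log_{Q/256}k$ early iterations. The others have $b_i\ge n^{\epsilon/(2\bar K)}$, so by~\eqref{eq-growth} there are $O(1)$ of them. Therefore $I\le\log_{Q/256}k+O(1)$ and $\Gamma^I=O(k^{2-\gamma})$.

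Backward induction with Lemma~\ref{lem-reduce2} shows that $\delta_i(v)\le\Gamma^{I-i}\dist_{H_i}^{4^i\Lambda}(v,s)$. Conversely, a finite $\delta_0(v)$ is the weight of a walk from $v$ to $s$ in $G$. The claims on $\Papx$ follow from $\Phi(G)/2\le\max_v\dist(v,s)\le\Phi(G)$.
\end{proof}

\subsection{Implementation in the \MR\ model}\label{sec-impl}
By Lemma~\ref{lem-trunc}, a matrix $[W_F^h\star P]$ can be computed by $h$ multiplications, each followed by a truncation. In one such step, every edge copies the row of each endpoint to the other, and the entries are sorted and pruned. By Fact~\ref{fact-sort} this takes $O(1)$ rounds and $O((|F|+N)B)$ space. The space is only $O(|F|+N)$ when each copied row has at most one finite entry. Hence, apart from an additive $O(M_L)$ in space,
\begin{equation}\label{eq-hubcost}
\mathrm{Hubs}(F,1)\text{ takes }O(K\bar K)\text{ rounds and }O(|F|+KNB)\text{ space},
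\end{equation}
whether or not $\bar K$ is constant.

In {\tt REDUCE2}, the numbers $K$, $\bar K$ and $h_K$ are constants. Shortcut never forms $D$. It obtains $[D]$ by $g_i$ steps as above, starting from the zero diagonal entries of $A_i$, and then obtains $[D^\Lambda]$ by $\log\min\{\Lambda,B\}$ truncated squarings. Each squaring takes $O(1)$ rounds and $O(NB^2)$ space. The sets $F_1$ and $F_2$ have $O(NB)$ edges, so steps on them also fit in $O(NB^2)$ space. The states are computed by $h_K+3$ steps on $F^+$ with row length one. Together with~\eqref{eq-second}, this shows that {\tt REDUCE2}$(H,b,\Lambda)$ takes
\[
O(1+\log\min\{b,\Lambda\})\text{ rounds and }O(|F|+Nb^8+M_L)\text{ space}.
\]

\begin{theorem}\label{thm-main}
There is an absolute constant $\gamma>0$ with the following property. Let $G$ be a connected undirected graph with $n$ nodes, $m$ edges and polynomially bounded positive integer weights, let $k=\log n/\log(2+m/n)$, and let $\epsilon\in(0,1)$ be a constant. In the \MR\ model with $M_T=\Theta(m)$ and $M_L=\Theta(n^\epsilon)$, a value $\Papx$ with
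\[
\Phi(G)\le\Papx=O(k^{2-\gamma}\Phi(G))=O(\Phi(G)\log^{2-\gamma}n)
\]
can be computed deterministically in $O(\log n)$ rounds. If a bound $\Lambda\ge\ell_{\Phi(G)}$ is given, then $O(\log\log n\cdot\log(\Lambda\log n))$ rounds also suffice.
\end{theorem}
\begin{proof}
Run the algorithm with the given $\Lambda$, or with $\Lambda=n$ if none is given, rounded up to a power of two. Theorem~\ref{thm-ratio} gives the ratio. Iteration $i$ takes $O(1+\log\min\{b_i,4^i\Lambda\})$ rounds. By~\eqref{eq-growth}, every iteration but the last divides the number of nodes by at least $b_i$, and the last has $b_i\le n$. Hence $\sum_i\log b_i\le2\log n$, which gives the first round bound. The second follows from $I=O(\log\log n)$. The backward pass takes $O(I)$ rounds.

Each edge has at most one image in the next graph, and iteration $i$ adds $O(N_ib_i^4)=O(M/\sqrt{x_i})$ extra edges. These bounds decrease geometrically, so every $H_i$ has $O(m)$ edges. Since $N_ib_i^8\le M$, each iteration fits in $O(m)$ space. Only the states of past iterations are kept, and they take $O(\sum_iN_i)=O(n)$ words. Finally, iteration $i$ multiplies the largest weight by at most $b_i^{O(1)}$, because a retained entry of $D^\Lambda$ is a sum of at most $B$ entries of $D$. All numbers therefore have $O(\log n)$ bits.
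\end{proof}

When the diameter is small, the output itself certifies a guess for $\Lambda$.

\begin{corollary}\label{cor-small}
Under the hypotheses of Theorem~\ref{thm-main}, and with no bound $\Lambda$ given, the same ratio can be obtained deterministically in $O(\log\log n\cdot\log(\Phi(G)\log n))$ rounds. In particular, $O((\log\log n)^2)$ rounds suffice for unweighted graphs of polylogarithmic diameter.
\end{corollary}
\begin{proof}
Start with the least power of two $\Lambda\ge\log n$, and square $\Lambda$ until a run returns $\Papx\le\Lambda$. In that run $\ell_{\Phi(G)}\le\Phi(G)\le\Papx\le\Lambda$, so the ratio holds. By Theorem~\ref{thm-ratio}, the test succeeds once $\Lambda$ exceeds a constant times $\Phi(G)\log^2n$. The round bounds of the runs grow geometrically, so the last one dominates.
\end{proof}

The 1-vs-2-cycles conjecture states that, with $M_L=\Theta(n^\epsilon)$ and polynomial total memory, distinguishing one $n$-cycle from two $(n/2)$-cycles takes $\Omega(\log n)$ rounds. A standard reduction shows that, under this conjecture, the $O(\log n)$ bound is optimal. Join one node to all its non-neighbors by edges of weight $n^2$, and give the cycle edges weight $1$. The diameter is at most $n/2$ in the first case and at least $n^2$ in the second, so even ratio $n$ distinguishes them.

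\section{Approaching Ratio Two}\label{sec-two}
We now obtain ratio $2+\eta$ in linear space, using more rounds. We follow the approach of boosting a coarse solver for the transshipment problem \cite{Sherman,BFKL,Zuzic}. Our task is to make the solver, and the extraction of distances from a flow, run deterministically in $O(m)$ words.

A \emph{demand} is a vector $q\in\mathbb R^V$ with sum zero. A \emph{flow} for $q$ is a list of arcs $(x,y)$ between distinct nodes, each with a positive amount and a length at least $\dist(x,y)$, such that the net amount entering each node $v$ is $q(v)$. Its \emph{cost} is the sum over its arcs of amount times length. A vector $\psi$ is \emph{$\alpha$-Lipschitz} if $|\psi(x)-\psi(y)|\le\alpha w(x,y)$ on every edge.

\begin{fact}[{\cite[Theorem 1.1 and Definition 2.2]{RGHZL}}]\label{fact-trans}
Consider a connected undirected graph with $n'$ nodes and $m'$ edges, whose positive weights and demand $q$ are polynomially bounded integers. A deterministic PRAM algorithm with time $\log^{O(1)}n'$ and work $m'\log^{O(1)}n'$ finds a flow for $q$ along the edges and a $1$-Lipschitz vector $\phi$ such that the flow costs at most $2\langle q,\phi\rangle$.
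\end{fact}

Let $1/n\le\eta\le1$, and let $\theta$ be the largest power of two not exceeding $\eta/30$. Amounts and demands will be multiples of a sufficiently small power of two $\zeta=n^{-O(1)}$. In error terms $\zeta n^{O(1)}$, the exponent does not depend on $\zeta$.

\begin{lemma}\label{lem-coarse}
There is $\alpha=\log^{O(1)}n$, with $\alpha\ge1$, such that for any polynomially bounded demand $q$ we can compute, in $\log^{O(1)}n$ rounds and $O(m)$ space, an $\alpha$-Lipschitz vector $\psi$ and a flow for $q$ with $O(n)$ arcs and cost at most $\langle q,\psi\rangle+\zeta n^{O(1)}$.
\end{lemma}
\begin{proof}
We first shrink the graph. In a connected graph with $N\ge2$ nodes, let $(v,\nu(v))$ be a lightest edge at $v$. Mark the nodes pairwise independently with probability $1/2$. By Fact~\ref{fact-seed}, we can find $\lceil N/4\rceil$ marked nodes $v$ with $\nu(v)$ unmarked. Give them the state $(\nu(v),w(v,\nu(v)))$, make all other nodes centers, and pass to the connected graph formed by the images of the edges. (The source plays no special role here.) Every edge $(x,y)$ has $d_x,d_y\le w(x,y)$. Each center $c$ receives the demand $q'(c)=\sum_{v:c_v=c}q(v)$. After $O(\log\log n)$ such steps we have $N=\Theta(n/\log^Cn)$, for a constant $C$ of our choice.

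On the last graph, run $\mathrm{Hubs}(\cdot,1)$ with $K=\bar K=\lceil\log n\rceil$ and $b$ the least power of two at least $4K$. Then $A_K=\emptyset$, so by Lemma~\ref{lem-hubs} every edge has a replacement at most $2K$ times as heavy. The resulting graph has $O(N\log^5n)$ edges. For $C$ large enough, \eqref{eq-hubcost} and Fact~\ref{fact-sort} allow us to build it and to run the algorithm of Fact~\ref{fact-trans} on it in $O(m)$ space, scaling the demand by $1/\zeta$ for that call. The vector $2\phi$ is $4K$-Lipschitz on the last quotient, and its inner product with the demand bounds the cost of the flow.

Now undo the shrinking steps. Suppose that we have a flow for $q'$ and an $\alpha'$-Lipschitz vector $\psi'$ on a quotient, with cost at most $\langle q',\psi'\rangle$. For each non-center $v$ with $q(v)\neq0$, add a suitably directed arc between $v$ and $c_v$, with amount $|q(v)|$ and length $d_v$. Set
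\[
\psi(v)=\psi'(c_v)+\operatorname{sign}(q(v))\,d_v.
\]
The cost and the inner product both grow by $\sum_v|q(v)|d_v$. On an edge $(x,y)$,
\[
|\psi(x)-\psi(y)|\le\alpha'(d_x+w(x,y)+d_y)+d_x+d_y\le(3\alpha'+2)w(x,y).
\]
The final Lipschitz constant is thus $K\cdot2^{O(\log\log n)}=\log^{O(1)}n$. The states, demands and arcs of all steps take $O(n)$ words.

Finally, shift $\psi$ so that $\psi(s)=0$, and round its values and all amounts down to multiples of $\zeta$. Repair the resulting imbalance by arcs of length $nw_{\max}$ to or from $s$. This changes the cost and the inner product by at most $\zeta n^{O(1)}$, and raises the Lipschitz constant by at most $1$.
\end{proof}

For a nonempty set $U\subseteq V\setminus\{s\}$, let $q_U$ be $1$ on $U$, $-|U|$ at $s$, and $0$ elsewhere. The next lemma is the multiplicative weights argument of \cite{BFKL,Zuzic}, which we include to verify its space usage.

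\begin{lemma}\label{lem-boost}
In $\theta^{-2}\log^{O(1)}n$ rounds and $O(m)$ space we can compute a $1$-Lipschitz vector $\phi$ with $\phi(s)=0$, and a flow for $q_U$ with $O(m)$ arcs and cost at most $(1+5\theta)\sum_{v\in U}\phi(v)$.
\end{lemma}
\begin{proof}
We describe a test that, for a guess $z\in[1/2,n^2w_{\max}]$, returns either a flow of cost at most $(1+3\theta)z$ or a $1$-Lipschitz vector $\phi$ with $\langle q_U,\phi\rangle>z$.

Let $a=(x,y)$ range over the $2m$ oriented edges, and write $\nabla_a\psi=(\psi(y)-\psi(x))/w(a)$. Put $\beta=\theta/(2\alpha^2)$ and $T=\lceil4\alpha^2\theta^{-2}\ln(2m)\rceil$. In step $t=1,\dots,T$, let $p_t$ be the probability distribution proportional to the weights $\exp(\beta\sum_{t'<t}\nabla_a\psi_{t'})$. Send along $a$ the amount $zp_t(a)/w(a)$, approximated from below within $2\zeta$. This costs at most $z$. Apply Lemma~\ref{lem-coarse} to the demand that remains, obtaining a flow and a vector $\psi_t$. If that flow costs at most $3\theta z$, return the union of the two flows. Otherwise, for $\zeta$ small enough,
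\[
\langle q_U,\psi_t\rangle>3\theta z+z\sum_ap_t(a)\nabla_a\psi_t-\zeta n^{O(1)}\ge z\Big(\theta+\sum_ap_t(a)\nabla_a\psi_t\Big).
\]

Suppose that no step returns a flow, and let $\bar\psi$ be the average of the $\psi_t$. Since $e^x\le1+x+x^2$ for $|x|\le1$, step $t$ multiplies the sum of the weights by at most $\exp(\beta\sum_ap_t(a)\nabla_a\psi_t+\beta^2\alpha^2)$. Therefore
\[
\max_a\nabla_a\bar\psi\le\frac1T\sum_t\sum_ap_t(a)\nabla_a\psi_t+\beta\alpha^2+\frac{\ln(2m)}{\beta T}<\frac{\langle q_U,\bar\psi\rangle}{z}.
\]
In particular $\bar\psi$ is not constant, and we return $\phi=(\bar\psi-\bar\psi(s))/\max_a\nabla_a\bar\psi$. Only the sum of the $\psi_t$ is kept between steps, so the space is $O(m)$.

At $z=1/2$ the test returns a vector, because every flow for $q_U$ costs at least $1$. At $z=n^2w_{\max}$ it returns a flow, because $\langle q_U,\phi\rangle\le\sum_{v\in U}\dist(s,v)$ for every $1$-Lipschitz $\phi$. Binary search over the multiples of $\theta/2$ finds a $z$ that yields a vector while $z+\theta/2\le(1+\theta)z$ yields a flow. The lemma follows from $(1+3\theta)(1+\theta)\le1+5\theta$.
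\end{proof}

To extract distances from a flow, which may contain cycles, we splice consecutive arcs. The idea comes from the parallel flow decomposition of Agarwal et al.\ \cite{AKL}. The version below is deterministic and never increases the number of arcs.

\begin{lemma}\label{lem-splice}
Given a flow for $q_U$ with $O(m)$ arcs and polynomially bounded cost, we can compute in $O(\log n)$ rounds and $O(m)$ space values $\lambda(v)\ge\dist(s,v)$, for $v\in U$, whose sum is at most the cost.
\end{lemma}
\begin{proof}
Add a copy $s^*$ of $s$, with an arc $(s^*,s)$ of amount $|U|$. For each $v\in U$ add a copy $v^*$, with an arc $(v,v^*)$ of amount $1$. These arcs have length zero. At every $v\in V$ the entering and leaving amounts are now equal. Call their value $\mu(v)$, and let $\mu=\sum_{v\in V}\mu(v)$.

In a phase, some nodes of $V$ are \emph{active}. At an active node $v$, lay out the arcs entering from inactive nodes as consecutive intervals starting at $0$, with widths equal to their amounts. Do the same for the arcs leaving to inactive nodes, and cut both sequences at all interval endpoints. A piece covered by both $(x,v)$ and $(v,y)$ becomes an arc $(x,y)$, whose amount is the width of the piece and whose length is the sum of the two lengths. A piece covered by a single arc keeps the endpoints and length of that arc. Loops are deleted.

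No arc is handled at two nodes, and there are no more pieces than arcs handled. The cost does not grow, the nodes of $V$ remain balanced, lengths remain upper bounds on distances, and amounts remain multiples of $\zeta$. No value $\mu(v)$ grows. At an active $v$, the amount spliced is at least $\mu(v)$ minus the amount on the arcs between $v$ and other active nodes. Hence $\mu$ decreases by at least
\[
\sum_{v\text{ active}}\mu(v)-2\cdot(\text{total amount on arcs with both ends active}).
\]
If nodes are active pairwise independently with probability $1/4$, this has mean at least $\mu/4-2\mu/16=\mu/8$. By Facts~\ref{fact-sort} and~\ref{fact-seed}, a phase achieving this decrease takes $O(1)$ rounds.

Initially $\mu=n^{O(1)}$, so after $O(\log n)$ phases $\mu<\zeta$, which means $\mu=0$. Every arc now goes from $s^*$ to some $v^*$, and each $v^*$ receives one unit. Let $\lambda(v)$ be the least length of an arc entering $v^*$.
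\end{proof}

\begin{theorem}\label{thm-two}
Let $G$ be a connected undirected graph with $n$ nodes, $m$ edges and polynomially bounded positive integer weights, let $\epsilon\in(0,1)$ be a constant, and let $1/n\le\eta\le1$. In the \MR\ model with $M_T=\Theta(m)$ and $M_L=\Theta(n^\epsilon)$, one can compute deterministically, in $\eta^{-2}\log^{O(1)}n$ rounds, $(1+\eta/2)$-approximations of all distances from $s$, and a value $\Papx$ with $\Phi(G)\le\Papx\le(2+\eta)\Phi(G)$.
\end{theorem}
\begin{proof}
As in \cite{BFKL}, we repeatedly remove the nodes whose estimates are certified. Start with $U=V\setminus\{s\}$. Lemmas~\ref{lem-boost} and~\ref{lem-splice} give $\phi(v)\le\dist(s,v)\le\lambda(v)$ on $U$, with
\[
\sum_{v\in U}(\lambda(v)-\phi(v))\le5\theta\sum_{v\in U}\dist(s,v).
\]
Whenever $\lambda(v)-\phi(v)\le10\theta\lambda(v)$, record $\lambda(v)$ and remove $v$ from $U$. For such a node, $\lambda(v)\le\dist(s,v)/(1-10\theta)\le(1+\eta/2)\dist(s,v)$. Every remaining node has $\dist(s,v)<(\lambda(v)-\phi(v))/(10\theta)$, so $\sum_{v\in U}\dist(s,v)$ at least halves. This sum is an integer, initially at most $n^2w_{\max}$. Thus $U$ is empty after $O(\log n)$ repetitions, all of which reuse the same space. Let $\Papx$ be twice the largest recorded value.
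\end{proof}

\end{document}
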